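# High-Water Marks: When Rapid Mixing Does and Does Not Erase a Watermark

Claude

*Autonomous unpublished manuscript*

## Abstract

The generic attack of Zhang et al. on watermarks for generative models runs a random walk on the responses that are at least as good as the watermarked one. A mixing walk forgets its starting point, but it keeps the quality threshold that this point supplied. We ask whether a watermark can survive in the threshold.

It can. We construct quality and perturbation oracles that satisfy every hypothesis of their impossibility theorem, together with distortion-free watermarks whose removal takes exponentially many queries. The theorem therefore does not hold as stated. If the attacker can only compare responses, the watermark survives even when almost all quality may be sacrificed.

We then give a new generic attack. It uses only comparisons and black-box access to the watermarked model, and it loses no quality. Under the same mixing hypothesis, it erases every watermark for which *two* outputs under one key look like outputs under independent keys. This includes all undetectable watermarks.

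Together with a simple rounding argument, these results determine whether mixing rules out strong watermarking in each of sixteen natural versions of the problem.

## 1 Introduction

A watermark is *strong* if no efficient attacker can remove it while keeping the quality of the response. Zhang, Edelman, Francati, Venturi, Ateniese and Barak [ZEF+24] argue that strong watermarks cannot exist once the attacker has two tools. A *quality oracle* $\mathsf Q$ grades responses, and a *perturbation oracle* $\mathsf P$ proposes random changes. Their attacker starts at the watermarked response $y$ and accepts each proposal of quality at least $q=\mathsf Q(y)$. If the walk mixes, it ends at a sample from a stationary distribution $\pi_q$.

For fixed $q$, this distribution is independent of the key, so the detector rarely flags a sample from it. However, $q$ is computed from $y$, and $y$ depends on the key. The last step of the proof in [ZEF+24, Appendix C.1] treats $\pi_{\mathsf Q(y)}$ as independent of the key. This leads to our question:

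> Can a watermark be carried by quality itself, the one feature that the attacker is obliged to keep?

**The settings in a nutshell.** We grant rapid mixing throughout. The answer depends on four further choices.

- **Scores versus comparisons.** The attacker either sees the numbers $\mathsf Q(z)$ or only learns which of two responses is better. Comparisons suffice to run [ZEF+24, Algorithm 1].
- **Lossless versus lossy.** The attacker must either match the quality of $y$, as in [ZEF+24, Definition 5], or may lose a fixed amount $\gamma>0$.
- **With or without model access.** The attacker may or may not request more outputs from the watermarked model.
- **Unlinkable versus arbitrary schemes.** A scheme is *unlinkable* if no efficient test can tell whether two outputs were generated with the same key.

### 1.1 Theoretical Results

**Theorem 1 (Main result, informal).** *Suppose that the walk mixes in polynomial time at every threshold and that the false positive rate is negligible. An efficient generic attack exists if and only if*

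1. *the attacker has scores and may lose some quality, or*
2. *the attacker has model access and the scheme is unlinkable.*

*In every other case there are oracles, and a distortion-free scheme, for which removal takes exponentially many queries.*

Case 1 is an easy repair of the original argument: round the threshold down to a grid. Our main contributions are the secure schemes (Theorem 2) and the attack for case 2 (Theorem 3).

That attack is Algorithm 1. It keeps two reference responses, a floor and a ceiling, and replaces them alternately by responses that fall between them. The floor never drops, so no quality is lost. We prove that the final walk nevertheless carries almost no trace of the key.

**Algorithm 1: The alternating attack.**

```
Input: watermarked response y, number of rounds R.

floor ← y;  ceiling ← a symbol of quality ∞;  turn ← "ceiling"
repeat R times:
    u ← a fresh output of the watermarked model
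    if u is at least as good as floor:
        run the walk from u, with the quality of floor as threshold
        if it visits a response strictly worse than ceiling (u counts):
            replace the reference named by turn with the first such response
            switch turn to the other reference
return the result of the walk from floor, with its own quality as threshold
```

### 1.2 A Thought Experiment

The threshold leaks even with single-token edits and an additive score. Let responses have $m$ tokens, where $20$ divides $m$. Call one percent of the vocabulary *good*, and let quality be the fraction of good tokens. The oracle $\mathsf P$ does nothing with probability $1/2$, and otherwise resamples a random position uniformly.

The model chooses its number $j$ of good tokens uniformly from $[m/2,m)$. The key is a residue modulo $10$. The watermarked model conditions $j$ on this residue, and the detector checks it. The false positive rate is $1/10$.

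Since $\mathsf P$ is symmetric, the original attack converges to the uniform distribution on responses with at least $j$ good tokens. For $i\ge m/2$, the number of responses with $i+1$ good tokens is $\frac{m-i}{99(i+1)}<\frac1{99}$ times the number with $i$. So more than $98\%$ of the limiting distribution has *exactly* $j$ good tokens. The fully mixed attack succeeds with probability below $2\%$, whereas [ZEF+24, Corollary 1] predicts about $45\%$.

A better attacker could win here by climbing to higher quality. Section 4 rules out every attacker.

## 2 Related Work

**Watermarks for generative models.** Kirchenbauer et al. [KGW+23] bias the sampling of tokens. Kuditipudi et al. [KTHL24] construct *distortion-free* schemes, in which one output has the correct distribution on average over the key. Christ, Gunn and Zamir [CGZ24] introduce *undetectability*, which requires computational indistinguishability under many queries. Wu et al. [WCH+24] study how key reuse separates single-output from multiple-output guarantees. We show that the step from one output to two can decide whether a watermark is removable.

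**Limitations of watermarks.** The closest work is [ZEF+24], whose framework and walk we use. Harel-Canada et al. [HEC+25] restate its theorem and give experimental evidence that its assumptions fail in practice. Our objection applies when those assumptions hold exactly. Francati et al. [FGP+25] prove coding-theoretic limits under symbol corruption, without a quality oracle. We know of no earlier study of the leak through the threshold.

**Related settings.** Choosing a threshold that says little about the samples is the aim of private interior-point algorithms [BNSV15] and replicable medians [ILPS22]. Those algorithms work in a known ordered domain. Our attacker can specify a threshold only by holding a response of that quality.

We borrow several ideas. Nested sampling [Ski06] also uses constrained samples as new thresholds. The interleaved colors in Section 4 resemble quantization index modulation [CW01], the random labels follow generic-model lower bounds [Sho97], and the hashed scheme follows the idea of [CGZ24]. Proposition 1 is a standard maximal-leakage bound [EGI21].

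## 3 Secret-Key Watermarking Schemes and Attacks

### 3.1 Models and Schemes

We fix a prompt and omit it from the notation. Responses form a finite set $\mathcal Y$ with a quality function $\mathsf Q:\mathcal Y\to[0,1]$. As in [ZEF+24], a model is a stateless randomized algorithm, so repeated calls give independent samples.

**Definition 1 (Watermarking scheme).** A scheme turns a model $\mathsf M$ into a random key $k$ and a model $\mathsf M_k$ with output distribution $\mu_k$. Its detector flags a set $S_k\subseteq\mathcal Y$. It has *false positive rate* $\epsilon_{\sf pos}$ if $\Pr_k[z\in S_k]\le\epsilon_{\sf pos}$ for every fixed $z$.

We regard all randomness used to produce $\mathsf M_k$ as part of $k$, and write $\bar\mu=\mathbb E_k\mu_k$.

**Definition 2 (Distortion-freeness and unlinkability).** A scheme is *distortion-free* if $\bar\mu$ is the output distribution of $\mathsf M$. It is *$(T,\xi)$-unlinkable* if no time-$T$ algorithm distinguishes $\mathbb E_k[\mu_k\otimes\mu_k]$ from $\bar\mu\otimes\bar\mu$ with advantage more than $\xi$. The algorithm may call $\mathsf P$, $\mathsf Q$ and a sampler for $\bar\mu$ at unit cost. A scheme is *unlinkable* if every polynomial-time algorithm has negligible advantage.

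A scheme that is undetectable in the presence of these oracles is unlinkable, since both pairs are indistinguishable from two outputs of $\mathsf M$.

**Definition 3 (Erasure attack).** An attacker receives $y\sim\mu_k$ and outputs $y'$. It *succeeds with loss $\gamma$* if $y'\notin S_k$ and $\mathsf Q(y')\ge\mathsf Q(y)-\gamma$. It may query $\mathsf P$. An attacker with *scores* may also query $\mathsf Q$. One with *comparisons* may only ask whether $\mathsf Q(z)\ge\mathsf Q(z')$. One with *model access* may sample from $\mu_k$.

All attackers are *generic*, like the universal adversary of [ZEF+24]. Apart from parameters such as the mixing time, they learn about the instance only through their input and queries. Otherwise a best response could be written into the attacker's code.

### 3.2 Mixing Condition

The randomized oracle $\mathsf P$ is *$\epsilon_{\sf pert}$-preserving* if $\Pr[\mathsf Q(\mathsf P(z))\ge\mathsf Q(z)]\ge\epsilon_{\sf pert}$ for all $z$. Let $V_q=\{z:\mathsf Q(z)\ge q\}$. Let $P_q$ be the chain on $V_q$ that applies $\mathsf P$ conditioned on landing in $V_q$.

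The hypotheses of [ZEF+24] are that $\mathsf P$ is $\epsilon_{\sf pert}$-preserving and that $P_q$ is irreducible and aperiodic for all $q$ above some $q_{\min}$. Their Theorem 2 bounds the cost of the attack using the mixing time. Their Theorem 6 uses the spectral gap and the smallest stationary probability.

**Definition 4 (The walk).** For $u\in V_q$, the walk $W_q(u)$ starts at $u$, repeatedly calls $\mathsf P$ on its current response, and moves to each proposal that lies in $V_q$. It returns its current response after $t$ proposals or $t'$ accepted proposals, whichever comes first. It is *$\eta$-mixing above $q_{\min}$* if $W_q(u)$ and $W_q(u')$ are $\eta$-close in total variation for all $q\ge q_{\min}$ and $u,u'\in V_q$.

The hypotheses of [ZEF+24] imply this condition. Take $t'$ to bound the $(\eta/4)$-mixing times of the chains $P_q$. By a Chernoff bound, $t=O((t'+\log(1/\eta))/\epsilon_{\sf pert})$ proposals give $t'$ acceptances except with probability $\eta/4$.

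## 4 Possibility Result

### 4.1 Proof Overview of the Possibility Result

Mixing does not imply that the attacker can improve a response. Our perturbation oracle moves downward in quality by steps of all scales. At any threshold, its walk performs a binary search for the worst acceptable response. It therefore mixes quickly, yet it gives no practical way to climb. This defeats lossless attackers.

To defeat lossy attackers, we give each response a *color*, which will carry the watermark. The quality scale is cut into exponentially long blocks, each of one color. Perturbations keep the color, except at the lowest response of a block, which we call a *gate*.

A threshold lying in a block of another color steers the walk to a gate, so mixing is retained. An attacker with comparisons sees its own color as an ordered list in which the gates have an unknown offset. The only gate it can find is at the very bottom.

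### 4.2 Construction

Let $n\ge40$ be even, $B=2^n$, and $\mathcal Y=\{0,1\}^{4n}$. We identify bit strings with integers.

**Responses.** For each color $c\in\{0,\dots,B-1\}$, independently draw a uniform offset $\sigma_c\in\{0,\dots,B-1\}$ and a uniform permutation $\varphi_c$ of $\{0,1\}^{3n}$. For each *rank* $r\in\{0,\dots,B^2-B\}$, the string
$$\langle c,r\rangle=(c,\varphi_c(r))$$
is *valid*. All other strings are *junk*.

**Quality.** Write $r+\sigma_c=\ell B+i$ with $0\le\ell,i<B$. The string $\langle c,r\rangle$ lies in *block* $w=\ell B+c$ and has *height* $h=wB+i+1$. Each block $0,\dots,B^2-1$ is nonempty and occupies consecutive heights. Its lowest string is its *gate*. Thus $\langle c,r\rangle$ is a gate exactly when $r=0$ or $B$ divides $r+\sigma_c$.

Junk has quality $0$. A valid string has quality $h/h_{\max}$, where $h_{\max}\in[B^3/2,B^3]$ is the largest height.

**Perturbations.** With probability $1/2$, $\mathsf P(z)=z$. With probability $2^{-n}$, the oracle *restarts* by returning a uniform string. Otherwise it draws $j$ uniformly from $\{0,\dots,2n-1\}$ and returns:

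- $\langle0,0\rangle$, if $z$ is junk;
- $\langle c,r-2^j\rangle$, if $z=\langle c,r\rangle$ is not a gate;
- the highest string of block $w-2^j$, if $z$ is the gate of block $w$.

If the new rank or block number would be negative, it returns $z$.

**Model and schemes.** The model $\mathsf M$ outputs $\langle c,r\rangle$ for a uniform color $c$ and a uniform rank $r\ge B^2/2$. We watermark it in three ways. Each detector reads only the first $n$ bits of its input.

- $\Pi_{\sf point}$: the key fixes both $c$ and $r$, drawn as in $\mathsf M$. The detector flags color $c$.
- $\Pi_{\sf color}$: the key fixes a uniform $c$, and $r$ is fresh on each call. The detector flags color $c$.
- $\Pi_{\sf hash}$: the key is a pairwise independent hash function $F$ from $n/2$ bits to $n/2$ bits. Each call uses a fresh $r$ and the color $(v,F(v))$ for a fresh uniform $v$. The detector flags colors of this form.

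**Theorem 2.** *For every choice of the offsets and permutations:*

1. *The oracle $\mathsf P$ is $\frac12$-preserving. For every $q\in[0,1]$, the chain $P_q$ is irreducible and aperiodic, with $\eta$-mixing time at most $1200n^4\lceil\log_2(1/\eta)\rceil$. Its absolute spectral gap is $\Omega(n^{-4})$, and its stationary probabilities are at least $2^{-5n}$.*
2. *All three schemes are distortion-free, have no false negatives, and have false positive rate at most $2^{-n/2}$. Their outputs have quality above $1/2$. The scheme $\Pi_{\sf hash}$ is $(\infty,2^{-n/2})$-unlinkable.*

*Now fix any attacker that is given the key and makes $T$ queries, and draw the offsets and permutations at random. Each of the following holds except with probability $(2T+1)2^{-n}$.*

3. *If the attacker has scores, then $y'$ is flagged or $\mathsf Q(y')<\mathsf Q(y)$. This holds for $\Pi_{\sf point}$ with model access, and for $\Pi_{\sf hash}$ without it.*
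4. *If the attacker has only comparisons, then $y'$ is flagged or $\mathsf Q(y')\le2^{1-n}$. This holds for $\Pi_{\sf point}$ and $\Pi_{\sf color}$ with model access, and for $\Pi_{\sf hash}$ without it.*

The proof is in Appendix A. Items 1–3 contradict Theorems 2 and 6 of [ZEF+24]. Item 4 shows that tolerating a large loss of quality does not rescue any attack based on comparisons.

**On entropy.** The construction does not rely on $\mathsf P$ returning its input. Append $m$ bits that $\mathsf Q$ ignores and that the models and $\mathsf P$ draw afresh on each call. Every stationary distribution then has min-entropy at least $m$, and the same mixing and security arguments apply.

## 5 Impossibility Result

### 5.1 Proof Overview of the Impossibility Result

Every reference held by Algorithm 1 comes from a watermarked output and may itself be watermarked. So we cannot claim that the references are independent of the key. We establish three weaker facts.

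- **References are forgotten.** Because the turns alternate, a reference influences only the next two replacements. With all later randomness fixed, those replacements are a step function of its quality, with polynomially many steps.
- **Step functions cannot see the key.** For an unlinkable scheme, the cumulative distribution function of the next reference's quality barely depends on the key. Hence neither does the expectation of such a step function, even one that is chosen using the key.
- **The interval closes.** Each new ceiling tends to delay the first moment at which a fresh walk lands between the references. A walk has only $t$ steps. After sufficiently many rounds, all thresholds between floor and ceiling give almost the same walk.

Let $\beta=\Pr[\mathsf Q(y)<q_{\min}]$. This is zero when mixing holds at every threshold.

**Theorem 3.** *Let $\delta\in(0,1)$, $s=t+1$ and $R=\lceil s(4/\delta)^6\rceil$. Suppose that:*

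1. *the scheme has false positive rate $\epsilon_{\sf pos}$;*
2. *the walk is $\eta$-mixing above $q_{\min}$;*
3. *the scheme is $(CRs,\xi)$-unlinkable, where $C$ is a sufficiently large absolute constant.*

*Then Algorithm 1 makes $R$ model queries and $O(Rs)$ perturbation and comparison queries. Its output always satisfies $\mathsf Q(y')\ge\mathsf Q(y)$, and*
$$\Pr[y'\in S_k]\le\epsilon_{\sf pos}+\beta+2\eta+\delta+6(R+1)(Rs+1)^2\xi^{1/3}.$$

The proof is in Appendix B. The last term is negligible for unlinkable schemes when $t$ and $1/\delta$ are polynomial. The bound has no further dependence on $|\mathcal Y|$ or on the precision of $\mathsf Q$.

### 5.2 What Survives of the Original Attack

**Proposition 1.** *Let $\Lambda$ be a fixed finite set of thresholds. For each $q\in\Lambda$, suppose that $W_q(u)$ is $\eta$-close to a fixed distribution $\pi_q$ for all $u\in V_q$. If an attacker selects $q\in\Lambda$ with $q\le\mathsf Q(y)$ and outputs $y'=W_q(y)$, then*
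$$\Pr[y'\in S_k]\le\eta+\epsilon_{\sf pos}\sum_z\max_{q\in\Lambda}\pi_q(z).$$

*Proof.* Given $k$, $y$ and the selected threshold, the probability is at most $\eta+\sum_{z\in S_k}\max_{q\in\Lambda}\pi_q(z)$. Average over $k$. ∎

Suppose the walk is $\eta$-mixing at all thresholds. An attacker with scores can round $\mathsf Q(y)$ down to a multiple of $\gamma$. The sum is at most $|\Lambda|\le1+1/\gamma$, so the attack fails with probability at most $\eta+(1+1/\gamma)\epsilon_{\sf pos}$.

**On reversible perturbations.** Suppose $\mathsf P$ is reversible with respect to a positive distribution $\pi$, and take $t'=t$. The limiting distributions are then $\pi_q=\pi(\cdot\mid V_q)$. List the responses by decreasing quality, and let $p_i$ be the mass of the first $i$. Even when $\Lambda$ contains every quality value, the sum is at most
$$1+\sum_{i\ge2}\frac{p_i-p_{i-1}}{p_i}\le1+\ln\frac1{\pi_{\min}}.$$
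So under reversibility, the leak multiplies the false positive rate by at most $1+\ln(1/\pi_{\min})$.

We can now state Theorem 1 formally.

**Corollary 1.** *Consider families of instances with negligible $\epsilon_{\sf pos}$ and a polynomial-length walk that is $\eta$-mixing above $0$ for negligible $\eta$. Fix one of the sixteen settings of Section 1, with a constant $\gamma\in(0,1/3]$ in the lossy ones.*

*If condition 1 or 2 of Theorem 1 holds, then for every inverse polynomial $\delta$, an efficient generic attacker succeeds with probability at least $1-\delta-\mathrm{negl}(n)$. Otherwise there is a distribution over admissible instances on which every $T$-query attacker succeeds with probability at most $(2T+1)2^{-n}$.*

*Proof.* The attacks are given by Proposition 1 and Theorem 3. Suppose both conditions fail. Since condition 2 fails, either arbitrary schemes are allowed, and we use $\Pi_{\sf point}$, or there is no model access, and we use $\Pi_{\sf hash}$. Since condition 1 fails, the attacker is lossless or has only comparisons. Item 3 of Theorem 2 covers the first case. Item 4 covers the second, because $\mathsf Q(y)-\gamma>1/6>2^{1-n}$. ∎

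## 6 Concluding Remarks

To erase a watermark, an attacker must forget both the response and its quality threshold. Mixing accomplishes the first task. The second can be done by rounding numerical scores, or by using further outputs of an unlinkable scheme. With neither resource, strong watermarking is consistent with rapid mixing.

Our secure schemes use artificial oracles. They do not show that any deployed watermark is strong, and they do not affect the experiments of [ZEF+24]. Our attack assumes exact comparisons, and we have not optimized its exponents. We leave open whether a comparison attack can use substantially fewer than $t$ model queries.

## Appendix A: Proof of Theorem 2

We prove one lemma for mixing and one for security.

**Lemma 1.** *Let $z_q$ be the lowest valid string in $V_q$, and let $t_0=1200n^4$. From any starting point, $P_q$ is at $z_q$ after $t_0$ steps with probability at least $1/2$.*

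*Proof.* A call to $\mathsf P$ from $V_q$ lands in $V_q$ with probability at least $1/2$. So a step of $P_q$ is a restart with probability at most $2^{1-n}$. Each choice of $j$ that leads into $V_q$ is taken with probability at least $1/(8n)$. Apart from restarts, valid strings move only to valid strings of no greater height, and $z_q$ is absorbing.

Let $\tau$ be the first time the chain reaches $z_q$ or restarts. We count three kinds of steps before $\tau$.

*Junk.* These steps occur only at the beginning, and their expected number is at most $4$.

*Gates.* Let $w^*$ be the block of $z_q$. A gate in $V_q$ other than $z_q$ lies in a block $w>w^*$. The choice $j=\lfloor\log_2(w-w^*)\rfloor$ stays in $V_q$ and shortens the binary expansion of $w-w^*$. This expansion has at most $2n$ digits and never lengthens. So the expected number of steps from gates is at most $16n^2$.

*Other valid strings.* During a consecutive run of these steps, the color $c$ is fixed. Let $\langle c,r^*\rangle$ be the lowest valid string of that color in $V_q$. If it is not a gate, then $\langle c,r^*-1\rangle$ has height exactly one less and lies outside $V_q$, so $\langle c,r^*\rangle=z_q$. The run therefore ends no later than on reaching rank $r^*$. Applying the digit argument to $r-r^*$ bounds its expected length, given the past, by $16n^2$.

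The number of runs is at most one more than the number of steps from gates. Hence
$$\mathbb E\tau\le4+16n^2+16n^2(16n^2+1)\le300n^4.$$
Markov's inequality gives $\Pr[\tau>t_0]\le1/4$. The probability of a restart within $t_0$ steps is at most $t_02^{1-n}\le1/4$. Outside these two events, the chain is at $z_q$ at time $t_0$. ∎

**Lemma 2.** *Fix $(c_0,r_0)$ and an algorithm making $T$ queries. Draw the offsets and permutations, and give it $y=\langle c_0,r_0\rangle$. Each of the following holds except with probability $(2T+1)/B$.*

*(a) With access to $\mathsf P$ and $\mathsf Q$, it outputs $y$ or a string worse than $y$.*

*(b) With access to $\mathsf P$ and comparisons, and even given all of $\varphi_{c_0}$, it outputs a string of color $c_0$ or of quality at most $2/B$.*

*Proof.* In each case we expose part of the randomness, including a set $K$ of valid strings, and simulate the oracles from the exposed data alone.

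For (a), let $K$ consist of the valid strings no higher than $y$. Expose all offsets and the values $\varphi_c(r)$ for $\langle c,r\rangle\in K$. The simulation treats every string outside $K$ as junk. All its answers are determined by the exposed data and fresh coins, because moves other than restarts do not leave $K$, and $\langle0,0\rangle\in K$.

For (b), let $K$ consist of all valid strings of color $c_0$ and the blocks $0,\dots,c_0-1$. Expose $\varphi_{c_0}$, the permutation values of those blocks, and every offset *except* $\sigma_{c_0}$. The simulation treats strings outside $K$ as junk, and treats each $\langle c_0,r\rangle$ with $r>0$ as a non-gate.

This simulation also needs only the exposed data. The quality order on $K$ consists of the blocks $0,\dots,c_0-1$, followed by color $c_0$ in order of rank. The gate $\langle c_0,0\rangle$ lies in block $c_0$ whatever the offset, so its moves lead into the exposed blocks. Moves from those blocks stay within them, apart from restarts. Again $\langle0,0\rangle\in K$.

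In either simulation, the queries and output name at most $2T+1$ strings. Given the exposed data, these strings are independent of the unexposed data. Call a named string *bad* if it is valid but outside $K$ or, in (b), if it is a gate $\langle c_0,r\rangle$ with $r>0$.

Consider a string outside $K$. If its color has a fully exposed permutation, it is junk. Otherwise, if $e$ valid strings of its color are exposed, it is valid with probability at most $(B^2-e)/(B^3-e)\le1/B$. In (b), a string $\langle c_0,r\rangle$ with $r>0$ is a gate with probability $1/B$. So some named string is bad with probability at most $(2T+1)/B$.

If none is bad, the real and simulated executions agree on the same coins, and the output is junk or lies in $K$. This proves (a). It also proves (b), since the blocks below $c_0$ have quality at most $B^2/h_{\max}\le2/B$. ∎

**Completing the proof.** The oracle returns its input with probability at least $1/2$. Restarts make every transition probability of $P_q$ at least $2^{-5n}$. This gives irreducibility, aperiodicity and the bound on stationary probabilities.

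By Lemma 1, any two rows of $P_q^{t_0}$ share mass $1/2$. So this matrix contracts total variation by a factor of at least $2$. The mixing bound follows, and every nontrivial eigenvalue satisfies $|\lambda|^{t_0}\le1/2$. This proves item 1.

In each scheme, the pair $(c,r)$ for a single output has the same distribution as in $\mathsf M$. Every output is flagged, while a fixed color is flagged with probability $2^{-n}$ or $2^{-n/2}$. A rank $r\ge B^2/2$ has height above $B^3/2$, and so quality above $1/2$. Two outputs of $\Pi_{\sf hash}$ can be coupled with two independent outputs of $\mathsf M$ unless their values $v$ coincide. This proves item 2.

For items 3 and 4, condition on the key and on the pair $(c_0,r_0)$ underlying $y$. Both are independent of the offsets and permutations, and color $c_0$ is flagged. Model queries to $\Pi_{\sf point}$ just return $y$. Model queries to $\Pi_{\sf color}$ can be answered from $\varphi_{c_0}$. Lemma 2 now gives both items. ∎

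## Appendix B: Proof of Theorem 3

The query bounds are immediate. The floor never drops, so $\mathsf Q(y')\ge\mathsf Q(y)$. It remains to bound the probability of detection.

### B.1 Notation

A *seed* $\omega$ consists of a response $u$ and coins for $t$ calls to $\mathsf P$. Its *transcript at threshold* $q\in[0,\infty]$ begins with $\mathsf Q(u)$. If $\mathsf Q(u)\ge q$, it continues with the qualities of the proposals made by $W_q(u)$. It has at most $s$ entries.

For $a\le b$, the *pivot* of $\omega$ for $(a,b)$ is the first entry in $[a,b)$ of its transcript at threshold $a$. Its position is the *depth* of $\omega$. If there is no such entry, the pivot is $\bot$ and the depth is $s+1$.

Entries outside $[a,b)$ compare in the same way with every $q\in[a,b]$. Induction along the transcript gives two facts.

- **(F1)** The transcripts at all thresholds $q\in[a,b]$ agree up to and including the pivot, so the pivot can be read from any of them. If there is no pivot, the executions are identical.
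- **(F2)** Shrinking $[a,b]$ to a subinterval $[a',b']$ cannot decrease the depth. The depth strictly increases if the old pivot exists and lies outside $[a',b')$.

The *state* of Algorithm 1 consists of the floor's quality $a$, the ceiling's quality $b$, and the turn. A round draws a seed. If it has a pivot, the round replaces the designated endpoint by the pivot and switches the turn.

We regard initialization as round $0$. It starts from $(a,b)=(0,\infty)$ on the floor's turn and uses $u=y$, so its pivot is $\mathsf Q(y)$. Given $k$, the seeds of rounds $0,\dots,R$ are independent and identically distributed.

Fix a response $y^*$ of maximum quality $q^*$, and define
$$g_k(q)=\Pr[W_q(y^*)\in S_k],\qquad f_k(a,b)=\min_{a\le q\le\min(b,q^*)}g_k(q).$$
The minimum exists because $g_k$ takes finitely many values. The function $f_k$ has values in $[0,1]$ and is monotone in each argument. For fixed $q$, the false positive bound gives $\mathbb E_k\,g_k(q)\le\epsilon_{\sf pos}$.

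Write $(a_{\sf f},b_{\sf f})$ for the final endpoints, and put $D=(Rs+1)^2$.

### B.2 Forgetting the Key

The *variation* of a function on a finite ordered set is the sum of the absolute differences between consecutive values. We order the possible pivots numerically, with $\bot$ last.

**Lemma 3.** *Fix $k$, a round $j$, the state before that round, and all later seeds. As a function of the pivot $p$ in round $j$, the value $f_k(a_{\sf f},b_{\sf f})$ has variation at most $2D$.*

*Proof.* Suppose first that $p\ne\bot$ becomes the ceiling, and let $a$ be the floor. At threshold $a$, the later seeds have at most $Rs$ transcript entries in total. These cut the range of $p$ into at most $Rs+1$ intervals. On each interval, either no further pivot occurs, or the round and value $a'$ of the next pivot are constant.

In the second case, $a'$ becomes the floor. Repeat the argument with the transcripts at threshold $a'$. This cuts the interval into at most $Rs+1$ pieces. On each piece, either no further pivot occurs, or the round and value of the next pivot are constant. That pivot overwrites $p$, and the rest of the execution does not depend on $p$.

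If $p$ becomes the floor instead, use (F1) to read pivots from the transcripts at the ceiling's threshold. The same argument then applies with the endpoints exchanged.

We obtain at most $D$ intervals. On each, the final endpoints are both constant, or one is constant and the other is $p$. So $f_k(a_{\sf f},b_{\sf f})$ is monotone on each interval. The variation within intervals is at most $D$, the jumps between them add at most $D-1$, and the jump to $\bot$ adds at most $1$. ∎

For $0\le j\le R+1$, let $H_j$ be the experiment in which rounds before $j$ draw their responses from $\bar\mu$, independently of $k$. The remaining rounds draw from $\mu_k$. Thus $H_0$ is the real attack.

**Lemma 4.** *Let $j\le R$, and draw the state before round $j$ as in $H_j$. Let $\nu_k$ and $\bar\nu$ be the distributions of the next pivot when $u\sim\mu_k$ and $u\sim\bar\mu$, respectively. Put*
$$d=\max_c\big|\nu_k(p\le c)-\bar\nu(p\le c)\big|.$$
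*Then $\mathbb E\,d\le3\xi^{1/3}$, where the expectation is over the state and the key.*

*Proof.* Consider the following distinguisher on input $(u,u')$. It generates the state using its own samples from $\bar\mu$. It draws $c\sim\bar\nu$ and a uniform relation $\prec\ \in\{<,\le\}$. It then computes pivots from $u$ and $u'$ with independent coins, and accepts if both are $\prec c$. This takes time $O(Rs)$.

The state, $c$ and $\prec$ are independent of $k$, and $\mathbb E_k\nu_k=\bar\nu$. So the advantage is
$$\mathbb E\big[\nu_k(p\prec c)^2-\bar\nu(p\prec c)^2\big]=\mathbb E\big[(\nu_k(p\prec c)-\bar\nu(p\prec c))^2\big].\tag{1}$$

Fix the state and key, and let $c_0$ attain the maximum $d$. Suppose that $\bar\nu(p\le c_0)-\nu_k(p\le c_0)=d$. The points $c\le c_0$ with $\bar\nu(p\le c)\ge\bar\nu(p\le c_0)-d/2$ have $\bar\nu$-mass at least $d/2$. At each of them, $\bar\nu(p\le c)-\nu_k(p\le c)\ge d/2$.

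If the difference has the opposite sign, apply this argument in the reversed order to the tail $\{p>c_0\}$. It gives a set of $c$ of $\bar\nu$-mass at least $d/2$ on which the two probabilities of $p<c$ differ by at least $d/2$.

The appropriate relation is chosen with probability $1/2$, so (1) is at least $\mathbb E\,d^3/16$. Unlinkability and Jensen's inequality give $\mathbb E\,d\le(16\xi)^{1/3}\le3\xi^{1/3}$. ∎

**Lemma 5.** *In the real attack, $\mathbb E f_k(a_{\sf f},b_{\sf f})\le\epsilon_{\sf pos}+6(R+1)D\xi^{1/3}$.*

*Proof.* In $H_{R+1}$ the final state is independent of $k$. Since $f_k(a,b)\le g_k(a)$, the expectation there is at most $\epsilon_{\sf pos}$.

The experiments $H_j$ and $H_{j+1}$ differ only in round $j$. Fix the key and the preceding state. Let $\psi(p)$ be the expected final value of $f_k$ when that round has pivot $p$. It is an average of the functions in Lemma 3, so its variation is at most $2D$. Summation by parts (Koksma's inequality) gives
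$$\Big|\sum_p\psi(p)\big(\nu_k(p)-\bar\nu(p)\big)\Big|\le2Dd.$$
By Lemma 4, each of the $R+1$ hybrid steps changes the expectation by at most $6D\xi^{1/3}$. ∎

### B.3 Closing the Interval

From now on, all responses in seeds are drawn from $\mu_k$. Given the key and final state, let $\theta$ be the probability that a fresh seed has a pivot, and let $m=\mu_k(V_{a_{\sf f}})$. A pivot requires $\mathsf Q(u)\ge a_{\sf f}$, so $\theta\le m$.

**Lemma 6.** *For every key, $m>0$ almost surely and $\mathbb E[\theta/m]\le4(s/R)^{1/6}$.*

*Proof.* For $1\le j\le R$, let $\theta_j$ be the probability of a pivot in round $j$, given the preceding state. By (F2), $\theta_1\ge\dots\ge\theta_R\ge\theta$.

Let $\Phi$ be the expected depth of a fresh seed in the current state. It lies in $[1,s+1]$ and never decreases. On the ceiling's turn, compare the round's seed with an independent one. By symmetry, with probability at least $\theta_j^2/2$ both have pivots and the independent seed's pivot is at least as large. By (F2), that seed's depth then increases. So the expected increase in $\Phi$ is at least $\theta_j^2/2$, and
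$$\mathbb E\sum_{j:\ \text{ceiling's turn}}\theta_j^2\le2s.$$

For either turn, the expected sum of $\theta_j^2$ over its rounds equals the expected sum of $\theta_j$ over those of its rounds that find a pivot. Among rounds $1,\dots,R$, each replacement of the floor is preceded by its own replacement of the ceiling, at which $\theta_j$ was at least as large. So the floor's turns also contribute at most $2s$. Therefore $R\,\mathbb E\theta^2\le4s$, and
$$\mathbb E\theta\le2\sqrt{s/R}.\tag{2}$$

We next show that $m$ is rarely small. Put $G(q)=\mu_k(V_q)$. For $u\sim\mu_k$ and any $\alpha>0$, we have $\Pr[G(\mathsf Q(u))\le\alpha]\le\alpha$.

Extend the model samples to an infinite sequence, and let $u_1$ be the first one of quality at least $\mathsf Q(y)$. If it occurs within $R$ rounds, it becomes the first ceiling. Otherwise the floor remains $y$. In both cases $a_{\sf f}\le\mathsf Q(u_1)$, so $m\ge G(\mathsf Q(u_1))>0$.

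Given $y$, the response $u_1$ has distribution $\mu_k(\cdot\mid V_{\mathsf Q(y)})$. Hence $\Pr[m\le\alpha\mid y]\le\alpha/G(\mathsf Q(y))$. Splitting on whether $G(\mathsf Q(y))\le\sqrt\alpha$ gives $\Pr[m\le\alpha]\le2\sqrt\alpha$. With (2),
$$\mathbb E[\theta/m]\le2\sqrt\alpha+\frac{2\sqrt{s/R}}{\alpha}.$$
Take $\alpha=(s/R)^{1/3}$. ∎

**Completing the proof.** Condition on the key and all the rounds, and suppose that $\mathsf Q(y)\ge q_{\min}$. We claim that the final walk satisfies
$$\Pr[y'\in S_k]\le f_k(a_{\sf f},b_{\sf f})+2\eta+\theta/m.\tag{3}$$
This is trivial if $\theta=m$, so assume $\theta<m$. Let $q$ attain the minimum defining $f_k(a_{\sf f},b_{\sf f})$.

A fresh seed has $\mathsf Q(u)\ge a_{\sf f}$ and no pivot with probability $m-\theta$. This event is contained in $\{\mathsf Q(u)\ge b_{\sf f}\}$, which has probability at most $m$. So a seed conditioned on $\mathsf Q(u)\ge b_{\sf f}$ has no pivot with probability at least $1-\theta/m$. In that case, (F1) shows that its walks at thresholds $a_{\sf f}$ and $q$ coincide.

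For $u$ drawn from this conditional distribution, mixing gives the following chain of total variation bounds:
$$W_{a_{\sf f}}(\text{floor})\ \approx_{\eta}\ W_{a_{\sf f}}(u)\ \approx_{\theta/m}\ W_q(u)\ \approx_{\eta}\ W_q(y^*).$$
The first variable is $y'$, and the last is flagged with probability $f_k(a_{\sf f},b_{\sf f})$. This proves (3).

Take expectations, add $\beta$ for the excluded event, and apply Lemmas 5 and 6. Since $4(s/R)^{1/6}\le\delta$, we obtain
$$\Pr[y'\in S_k]\le\epsilon_{\sf pos}+\beta+2\eta+\delta+6(R+1)(Rs+1)^2\xi^{1/3}.\qquad∎$$
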